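# The Exact Almost Sure Distance Between the Sample and Global Maximizers of a Kernel Density Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ be a kernel estimate of a density $f$ on $\mathbb R^d$ with mode $\theta$. Let $\hat\theta_n$ maximize $f_n$ over $\mathbb R^d$ and let $\theta_n$ maximize it over the observations. Abraham, Biau and Cadre proved that $r_n\|\theta_n-\hat\theta_n\|\to0$ in probability whenever $r_n^d\log n/n\to0$. We consider a uniformly continuous density with a nondegenerate mode, a smooth rapidly decreasing kernel, and a regularly varying bandwidth of index $-\gamma$, with $0<\gamma<1/(d+4)$. If $\gamma>(d-2)/(d(d+2))$ and $r_n$ is nondecreasing, we show that their condition is necessary and sufficient for *almost sure* convergence. Under a further condition on the bias, we find the exact law for every $\gamma\in(0,1/(d+4))$: for an explicit sequence $\ell_n$, the almost sure limit set of $(n/\ell_n)^{1/d}(\theta_n-\hat\theta_n)$ is an ellipsoid of volume $1/f(\theta)$. For bandwidths $cn^{-\gamma}$, the sequence $\ell_n$ is equivalent either to $\kappa\log n$, with $\kappa>0$ explicit, or to $\log\log n$. In both cases it is equivalent to the logarithm of the number of distinct values among $\theta_1,\dots,\theta_n$.

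*Index Terms* — Mode, kernel estimate, law of the logarithm, limit set, spacings.

*AMS Classification*: 62G05, 62G20, 60F15.

## 1 Introduction

Locating the highest point of a density is a classical task of nonparametric statistics, with uses in clustering and regression; Chacón [4] surveys the subject. Let $X_1,X_2,\dots$ be independent random vectors of $\mathbb R^d$ whose common density $f$ has mode $\theta$, and let

$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).$$

Two estimates of $\theta$ are built from $f_n$:

$$\hat\theta_n\in\operatorname{argmax}_{\mathbb R^d}f_n\qquad\text{and}\qquad\theta_n\in\operatorname{argmax}_{\{X_1,\dots,X_n\}}f_n .$$

The first goes back to Parzen [13]. Its limit law is studied by Romano [14], and Mokkadem and Pelletier [12] prove a law of the iterated logarithm for it. The second needs only $n$ evaluations of $f_n$. The idea of searching among the observations appears in Devroye [6], and Abraham, Biau and Cadre [1] give almost sure upper bounds for $\|\theta_n-\theta\|$. Later work includes a nearest neighbor version (Dasgupta and Kpotufe [5]) and linear-time alternatives (Arias-Castro, Qiao and Zheng [3]).

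The cost of restricting the search was bounded by Abraham, Biau and Cadre [2]. Under regularity conditions they show that

$$r_n\|\theta_n-\hat\theta_n\|\to0\ \text{ in probability}\qquad\text{if}\qquad r_n^d\log n/n\to0. \tag{1.1}$$

Their logarithm comes from bounding all the gaps of the sample near $\theta$ at once. This looks wasteful, since only the gap containing $\hat\theta_n$ matters. Two classical results, in which the volume of a ball is measured by its probability, suggest what to expect.

- The largest empty ball centered at a fixed point has volume of upper order $\log\log n/n$ almost surely (Kiefer [11]).
- For a uniform sample, the largest empty ball with any center has volume of order $\log n/n$ (Devroye [7], Janson [9]).

Although $\hat\theta_n$ is a single point, it moves as observations arrive, and it may pass through enough gaps to meet an exceptionally large one. We show that this happens, so that the logarithm in (1.1) cannot be removed along the sample path, and we compute the exact constant.

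For example, let $d=1$, let $K$ be Gaussian and take the mean-square optimal order $h_n=cn^{-1/7}$. If $f$ satisfies **H1** below and is $C^3$ near $\theta$ with $f'''(\theta)\ne0$, then

$$\limsup_{n\to\infty}\frac{2f(\theta)\,n\,|\theta_n-\hat\theta_n|}{\log n}=\frac57\qquad\text{a.s.}$$

In the corresponding multivariate situation, the logarithm persists up to dimension five and becomes an iterated logarithm from dimension six on. We know of no earlier almost sure law for $\theta_n-\hat\theta_n$.

Section 2 contains the hypotheses and the results, and Section 3 the proofs.

## 2 Notation, hypotheses and main results

### 2.1 The limit set of $\theta_n-\hat\theta_n$

We write $\|\cdot\|$ for the Euclidean or operator norm, $B(x,r)$ for a closed ball, $\lambda$ for Lebesgue measure and $\mathrm Hg$ for the Hessian of $g$. The relation $u\asymp v$ means that $cv\le u\le Cv$ for positive constants $c,C$. Ties in the definitions of $\theta_n$ and $\hat\theta_n$ are broken by any measurable rule. Put $K_t=t^{-d}K(\cdot/t)$ and $g_t=K_t*f$, so that $\mathbf Ef_n=g_{h_n}$.

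**H1** The density $f$ is uniformly continuous and has a unique global maximizer $\theta$. It is $C^2$ near $\theta$, and $\mathrm Hf(\theta)$ is negative definite.

**H2** The kernel $K$ is $C^3$ and has integral one. Its derivatives of orders $0$ to $3$ are $O(\|x\|^{-p})$ at infinity for every $p$.

**H3** $n(1-h_{n+1}/h_n)\to\gamma$, where $0<\gamma<1/(d+4)$.

Under **H1** and **H2**, $g_t$ has a unique maximizer $\mu(t)$ for small $t$, and $\mu(t)\to\theta$ (see Section 3.3). The last hypothesis says that the bias has a definite order.

**H4** Either there is $q\in(1,\infty)$ such that $\|\mu(t)-\mu(t')\|\asymp|t^q-t'^q|$ for small $t,t'$, or $\mu(t)=\theta$ for all small $t$. In the second case we put $q=\infty$ and $h_n^q=0$.

Hypotheses **H1**–**H3** are stronger than those of [2]. They allow the Gaussian kernel, smooth kernels of higher order, and bandwidths $cn^{-\gamma}(\log n)^b$. The bound on $\gamma$ ensures that the Hessian is estimated consistently, which [2] also requires.

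Hypothesis **H4** holds with $q=\infty$ if $K$ is even and $f$ is symmetric about $\theta$. It holds with an integer $q\ge2$ if the moments of $K$ of orders $1,\dots,q-1$ vanish, $f$ is $C^{q+1}$ near $\theta$, and the usual bias vector $\int K(u)(u\cdot\nabla)^q\nabla f(\theta)\,du$ is nonzero. Indeed, differentiating $\nabla g_t(\mu(t))=0$ and applying Taylor's formula then gives $\mu'(t)=t^{q-1}(v+o(1))$ with $v\neq0$.

Let $\mathcal E$ be the ellipsoid of the form $\{x:-x^t\mathrm Hf(\theta)x\le c\}$ whose volume is $1/f(\theta)$, and let $|\cdot|_f$ be the norm with unit ball $\mathcal E$. Set

$$\sigma_n=(nh_n^{d+2})^{-1/2},\qquad L_n=n^{1/d}\sigma_n,\qquad\beta_n=n^{1/d}h_n^q .$$

Thus $L_n$ and $\beta_n$ measure the random error and the bias of $\hat\theta_n$ in units of the typical spacing $n^{-1/d}$. For $n\geq3$, define

$$N_n=\max\big(1,\,L_n^{d\wedge2},\,\beta_n\big),\qquad\ell_n=\log N_n+\log\log n .$$

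By **H3**, $\log N_n/\log n$ converges to

$$\kappa=\max\Big\{0,\ (d\wedge2)\Big(\frac1d-\frac{1-\gamma(d+2)}2\Big),\ \frac1d-q\gamma\Big\}.$$

**Theorem 2.1** (LIMIT SET) *Assume **H1**–**H4**. Almost surely, the sequence*

$$(n/\ell_n)^{1/d}\,(\theta_n-\hat\theta_n)$$

*is bounded and its set of limit points is $\mathcal E$. In particular,*

$$\limsup_{n\to\infty}\frac{n\,|\theta_n-\hat\theta_n|_f^d}{\log n}=\kappa\qquad\text{a.s.}$$

*If $(N_n)$ is bounded, then $\limsup n|\theta_n-\hat\theta_n|_f^d/\log\log n=1$ a.s.*

The proof shows that $N_n$ is essentially the number of balls of radius $n^{-1/d}$ needed to cover the path $\hat\theta_n,\dots,\hat\theta_{2n}$. The exponent $d\wedge2$ is the one that governs the range of a random walk (Dvoretzky and Erdős [8]). The appearance of a dimension as the constant in a limsup law is familiar from the theory of limsup random fractals (Khoshnevisan, Peres and Xiao [10]). The difficulty here is that the path and the gaps are produced by the same observations.

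The next result concerns condition (1.1) and needs no hypothesis on the bias. Put

$$\gamma_d=\frac{d-2}{d(d+2)},$$

which is smaller than $1/(d+4)$ in every dimension.

**Theorem 2.2** (SHARPNESS OF THE LOGARITHM) *Assume **H1**–**H3**.*

*(i) Almost surely, $\|\theta_n-\hat\theta_n\|=O((\log n/n)^{1/d})$.*

*(ii) Suppose that $\gamma>\gamma_d$. Then, for some $c>0$,*

$$\mathbf P\Big(\max_{n\le m\le2n}\|\theta_m-\hat\theta_m\|\ge c\,(\log n/n)^{1/d}\Big)\to1 .$$

*Moreover, for every nondecreasing positive sequence $(r_n)$,*

$$r_n\|\theta_n-\hat\theta_n\|\to0\ \text{ a.s.}\qquad\Longleftrightarrow\qquad r_n^d\log n/n\to0 .$$

The restriction $\gamma>\gamma_d$ is automatic for $d\le2$. For $h_n=cn^{-\gamma}$, it is exactly the bandwidth condition under which Corollary 2.1 of [2] transfers the central limit theorem to $\theta_n$. The lower bound concerns the whole path. At a single deterministic $n$, Proposition 3.1 and (3.4) below give $\|\theta_n-\hat\theta_n\|=O_{\mathbf P}(n^{-1/d})$.

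The normalization $\ell_n$ can also be read from the data. Let $D_n$ be the number of distinct values among $\theta_1,\dots,\theta_n$.

**Theorem 2.3** (NUMBER OF VALUES) *Assume **H1**–**H4**. Almost surely $D_n=n^{\kappa+o(1)}$. If $(N_n)$ is bounded, then $D_n=(\log n)^{1+o(1)}$ almost surely. Consequently, if $h_n=cn^{-\gamma}$, the almost sure limit set of*

$$(n/\log D_n)^{1/d}\,(\theta_n-\hat\theta_n)$$

*is $\mathcal E$, whatever the values of $c$, $\gamma$ and $q$.*

### 2.2 Application

Take $q=2$ and the mean-square optimal order $h_n=cn^{-1/(d+6)}$. Theorems 2.1 and 2.3 give the following values.

| $d$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $\ell_n\sim\log D_n\sim$ | $\frac57\log n$ | $\frac12\log n$ | $\frac29\log n$ | $\frac1{10}\log n$ | $\frac2{55}\log n$ | $\log\log n$ |

The results also determine when $\theta_n-\hat\theta_n$ is negligible at the scale $\sigma_n\sqrt{\log\log n}$ of the law of the iterated logarithm in [12].

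**Corollary 2.1** (ITERATED LOGARITHM) *Assume **H1**–**H4** with $h_n=cn^{-\gamma}$.*

*(i) If $\gamma>\gamma_d$, or if $\gamma=\gamma_d$ and $q\gamma\ge1/d$, then $\theta_n-\hat\theta_n=o(\sigma_n\sqrt{\log\log n})$ a.s. The two estimates then have the same limit set at this scale.*

*(ii) If $\gamma<\gamma_d$, then $\limsup\|\theta_n-\hat\theta_n\|/(\sigma_n\sqrt{\log\log n})=\infty$ a.s. If in addition $q\gamma\ge1/d$, the almost sure limit set of $(n/\log\log n)^{1/d}(\theta_n-\theta)$ is $\mathcal E$.*

## 3 Proofs

### 3.1 Proof of Theorem 2.1

Hypotheses **H1**–**H3** are in force throughout. Apply to the observations an affine map that sends $\theta+\mathcal E$ to the unit ball, and transform $K$ by its linear part. The hypotheses are preserved and both estimates are equivariant. We may therefore assume that, for some $a>0$,

$$\theta=0,\qquad\mathrm Hf(0)=-a\mathrm I,\qquad f(0)\lambda(B(0,r))=r^d,\qquad|\cdot|_f=\|\cdot\| .$$

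Fix $V=B(0,\rho)$ so small that $f$ is $C^2$ on a neighborhood of $B(0,2\rho)$, and $f\ge f(0)/2$ and $\|\mathrm Hf+a\mathrm I\|\le a/4$ on $V$.

We work on the block $I_n=\{n,\dots,2n\}$, with $n$ large, and write $h=h_n$ and $\mu_m=\mu(h_m)$. By **H3**, $h=n^{-\gamma+o(1)}$, and for $m\le m'$ in $I_n$,

$$h/2\le h_m\le h,\qquad\log(h_m/h_{m'})\asymp(m'-m)/n. \tag{3.1}$$

In particular, $\ell_m/\ell_n\to1$ uniformly for $m\in I_n$.

Constants $c,C$ do not depend on $n$, and all $o(1)$ terms are deterministic and uniform over the block. We write $\|\cdot\|_p$ for the $L^p(\mathbf P)$ norm and $F$ for the law of $X_1$. Events hold *with overwhelming probability* (w.o.p.) if their complements have probability $O(n^{-p})$ for every $p$.

Fix any $\eta>0$ with $10\eta<1-\gamma(d+4)$ and $\eta<1/d-\gamma$, and put $s=n^{-1/d+\eta}$. Then

$$s=o(h),\qquad\sigma_n/h=(nh^{d+4})^{-1/2}\le n^{-5\eta}. \tag{3.2}$$

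Partition $\mathbb R^d$ into cubes of side $s$, called *cells*. Let $\nu_m(Q)$ be the number of $i\le m$ with $X_i\in Q$.

The proof rests on three auxiliary results, established in Sections 3.3–3.5.

**Lemma 3.1** *There are a constant $C_0$ and events $\Omega_n$, determined by $X_1,\dots,X_{2n}$ and holding w.o.p., on which:*

*(a) $|\nu_m(Q)-mF(Q)|\le n^{1-\eta/4}\lambda(Q)$ for every cell $Q$ and every $m\le2n$;*

*(b) for $m\in I_n$, $-2a\mathrm I\le\mathrm Hf_m\le-(a/2)\mathrm I$ on $V$, and $\hat\theta_m,\mu_m\in W:=B(0,C_0h)$;*

*(c) for $m\in I_n$, $\|\theta_m-\hat\theta_m\|\le(1+o(1))\min_{i\le m}\|X_i-\hat\theta_m\|$;*

*(d) $\max_{m\in I_n}\|\hat\theta_m-\mu_m\|\le\Xi_n$, where $\Xi_n$ is a random variable with $\|\Xi_n\|_p\le C_p\sigma_n$ for every $p$.*

As in [2], we use a ghost sample, but ours is coupled to the data. For each $n$ and $i\le2n$, use fresh independent randomness to draw $X_i^*$ from $F$ conditioned on the cell of $X_i$. The ghost sample is i.i.d. with law $F$ and has the same cell counts as the original sample. A star marks any object computed from it.

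**Proposition 3.1** *W.o.p., $\max_{m\in I_n}\|\hat\theta_m-\hat\theta_m^*\|\le n^{-1/d}$.*

We denote this event by $T_n$. Given the ghost sample, the $X_i$ are independent, with laws $\pi_i(A)=F(A\cap Q_i)/F(Q_i)$, where $Q_i$ is the cell of $X_i^*$. On $\Omega_n^*$, part (a) of Lemma 3.1 gives, for Borel sets $A\subset B(0,2C_0h)$ and $m\le2n$,

$$\sum_{i\le m}\pi_i(A)=\big(m+O(n^{1-\eta/4})\big)F(A),\qquad\max_i\pi_i(A)\le C\lambda(A)/s^d. \tag{3.3}$$

Suppose that also $\lambda(A)=O(\log n/n)$, so that $\max_i\pi_i(A)=o(1)$. Then, for $m\in I_n$ and $0\le n_0\le n/\log^2n$,

$$\prod_{n_0<i\le m}\big(1-\pi_i(A)\big)=\exp\big\{-(1+o(1))\,mf(0)\lambda(A)\big\}. \tag{3.4}$$

The third result measures the path $\Gamma_n=\{\hat\theta_m:m\in I_n\}$. Let $\mathcal N_n$ be the least number of balls of radius $n^{-1/d}$, centered in $\Gamma_n$, that cover $\Gamma_n$. Let $\mathcal P_n$ be the largest number of points of $\Gamma_n$ whose mutual distances exceed $\ell_n^2n^{-1/d}$.

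**Proposition 3.2** *Under **H4**, we have $N_n\le n$ for large $n$, and:*

*(i) $\mathbf E\mathcal N_n\le CN_n$;*

*(ii) for every $\varepsilon>0$, $\mathbf P(\mathcal P_n<N_ne^{-3\varepsilon\ell_n})\le C_\varepsilon e^{-\varepsilon\ell_n}$.*

*Without **H4**, the bound $N_n\le n$ and part (ii) remain true if $\beta_n$ is replaced by $0$ in the definitions of $N_n$ and $\ell_n$.*

**Proof of Theorem 2.1**

*Upper bound.* Fix $t>1$ and put $\rho_m=(\ell_n/m)^{1/d}$. Choose $J\subset I_n$, of bounded cardinality, such that every $m\in I_n$ satisfies $m_0\le m\le tm_0$ for some $m_0\in J$. Cover $\Gamma_n^*$ by $\mathcal N_n^*$ balls of radius $n^{-1/d}$, with centers in $\Gamma_n^*$ chosen as functions of the ghost sample.

Suppose that $\Omega_n\cap\Omega_n^*\cap T_n$ holds and that $\|\theta_m-\hat\theta_m\|>t^3\rho_m$ for some $m\in I_n$. One of the centers $y$ lies within $2n^{-1/d}=o(\rho_m)$ of $\hat\theta_m$. By Lemma 3.1(c), the ball $B(y,t^2\rho_m)$ contains none of $X_1,\dots,X_m$. Hence $B(y,t\rho_{m_0})$ contains none of $X_1,\dots,X_{m_0}$.

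Let $t'=(1+t)/2$. By (3.4), for given $y$ and $m_0$, the last event has conditional probability at most $e^{-t'\ell_n}$. Proposition 3.2(i) therefore gives

$$\mathbf P\big(\exists m\in I_n:\|\theta_m-\hat\theta_m\|>t^3\rho_m\big)\le CN_ne^{-t'\ell_n}+O(n^{-1})\le C(\log n)^{-t'}.$$

This is summable along $n=2^k$. Letting $t\downarrow1$, we obtain

$$\limsup_{n\to\infty}\,(n/\ell_n)^{1/d}\|\theta_n-\hat\theta_n\|\le1\qquad\text{a.s.} \tag{3.5}$$

*Lower bound.* Fix $z\in\mathbb R^d$ and $\delta,t,\varepsilon>0$ such that

$$\|z\|+2\delta<t<1,\qquad\tau:=t^d+3\varepsilon<1 .$$

Let $E_n$ be the event that, for some $m\in I_n$,

$$\big\|(m/\ell_m)^{1/d}(\theta_m-\hat\theta_m)-z\big\|\le2\delta .$$

We shall prove that infinitely many $E_n$ occur almost surely. Since a limit set is closed, applying this to countably many pairs $(z,\delta)$ and using (3.5) will prove the theorem.

As a function of the ghost sample, select $\mathcal P_n^*$ times $m_l\in I_n$ such that the points $y_l=\hat\theta^*_{m_l}$ are more than $\ell_n^2n^{-1/d}$ apart. Put

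$$b_l=(\ell_{m_l}/m_l)^{1/d},\qquad A_l=B(y_l,tb_l),\qquad A_l^0=B(y_l+b_lz,\delta b_l)\subset A_l .$$

The balls $A_l$ are disjoint because $\ell_n\to\infty$.

Let $n_0=n_0(n)=\lfloor n/\log^2n\rfloor$, and call $l$ *clean* if $A_l$ contains none of $X_1,\dots,X_{n_0}$. On $\Omega_n^*$, (3.3) shows that the conditional probability that $l$ is not clean is at most $C\ell_n/\log^2n=o(1)$.

Let $\mathcal G_n$ be generated by the ghost sample and $X_1,\dots,X_{n_0}$. Let $G_n\in\mathcal G_n$ be the event that $\Omega_n^*$ holds, $\mathcal P_n^*\ge N_ne^{-3\varepsilon\ell_n}$, and at least half of the indices are clean. Proposition 3.2(ii) and Markov's inequality give $\mathbf P(G_n)\to1$.

Work on $G_n$, conditionally on $\mathcal G_n$. For a clean index $l$, let $U_l$ be the event that no $X_i$ with $n_0<i\le m_l$ lies in $A_l\setminus A_l^0$. Let $U_l^0\subset U_l$ be the event that none lies in $A_l$. By (3.4),

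$$\mathbf P(U_l\mid\mathcal G_n)=e^{-(t^d-\delta^d+o(1))\ell_n},\qquad\mathbf P(U_l^0\mid\mathcal G_n)=e^{-(t^d+o(1))\ell_n}.$$

The sets $A_l$ are disjoint and $1-u-v\le(1-u)(1-v)$ for $u,v\geq0$. Hence the events $U_l$ are pairwise negatively correlated.

Let $Z_n$ be the number of clean $l$ for which $U_l\setminus U_l^0$ occurs, with $Z_n=0$ outside $G_n$. Let $\Lambda$ be the sum of $\mathbf P(U_l\mid\mathcal G_n)$ over clean $l$. On $G_n$,

$$\mathbf E(Z_n\mid\mathcal G_n)=(1-o(1))\Lambda,\qquad\mathbf E(Z_n^2\mid\mathcal G_n)\le\Lambda+\Lambda^2,$$

and the Cauchy–Schwarz inequality yields

$$\mathbf P(Z_n>0\mid\mathcal G_n)\ge(1-o(1))\frac{\Lambda}{1+\Lambda},\qquad\Lambda\ge N_ne^{-\tau\ell_n}=\frac{N_n^{1-\tau}}{(\log n)^\tau}. \tag{3.6}$$

Next we check that

$$\{Z_n>0\}\cap\Omega_n\cap T_n\subset E_n. \tag{3.7}$$

On the left-hand event there is an $l$ such that, with $m=m_l$, the set $\{X_1,\dots,X_m\}\cap A_l$ is nonempty and contained in $A_l^0$. Also $\|\hat\theta_m-y_l\|=o(b_l)$. Lemma 3.1(c) gives $\|\theta_m-y_l\|\le(\|z\|+\delta+o(1))b_l$. Thus $\theta_m$ belongs to $A_l$, and therefore to $A_l^0$. This proves (3.7).

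Finally, take $n_k=\lceil\exp(k^{1/\tau})\rceil$. Since $\tau<1$, we have $2n_{k-1}\le n_0(n_k)$ for large $k$, and we discard the earlier indices. Let $\mathcal F_k$ be generated by $\mathcal G_{n_j}$, $j\le k$. The ghost samples with $j<k$ involve only observations of index at most $n_0(n_k)$ and independent randomness. Hence (3.6) gives

$$\mathbf P(Z_{n_k}>0\mid\mathcal F_k)\ge\frac ck\mathbf 1_{G_{n_k}},\qquad\text{while}\qquad\{Z_{n_k}>0\}\in\mathcal F_{k+1}.$$

Since $\mathbf P(G_{n_k})\to1$, the ratio $(\log j)^{-1}\sum_{k\le j}k^{-1}\mathbf 1_{G_{n_k}}$ tends to one in $L^1$. The sum of the conditional probabilities therefore diverges almost surely. By Lévy's conditional Borel–Cantelli lemma [16, Theorem 12.15], this divergence implies that $Z_{n_k}>0$ infinitely often, almost surely. The events $\Omega_n\cap T_n$ hold eventually, almost surely, so (3.7) completes the proof. ■

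### 3.2 Proofs of Theorems 2.2 and 2.3 and of Corollary 2.1

**Proof of Theorem 2.2** The proof of (3.5) uses only $1\le N_n\le n$, the bound $\mathbf E\mathcal N_n\le CN_n$, and $\ell_m\sim\ell_n$ on $I_n$. Since $\mathcal N_n\le n+1$, it applies with $N_n=n$ and without **H4**. This proves (i), and also the sufficiency of the condition in (ii).

For the rest, replace $\beta_n$ by $0$. The lower bound above then needs only **H1**–**H3**. When $\gamma>\gamma_d$, the sequence $N_n$ grows like a positive power of $n$. Thus $\ell_n\asymp\log n$, and $\Lambda\to\infty$ in (3.6). By (3.7), $\mathbf P(E_n)\to1$. Taking $\|z\|=3/4$ and $\delta=1/16$ gives the first assertion of (ii).

Suppose that $r_n^d\log n/n$ stays away from zero along a subsequence. Since $(r_n)$ is nondecreasing, there is $c'>0$ such that

$$\mathbf P\Big(\max_{m\in I_n}r_m\|\theta_m-\hat\theta_m\|\ge c'\Big)\to1$$

along that subsequence. Fatou's lemma gives $\limsup r_m\|\theta_m-\hat\theta_m\|\ge c'$ a.s. ■

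**Proof of Theorem 2.3** First let $n$ run through the powers of two. By Proposition 3.2(i) and the Borel–Cantelli lemma, $\mathcal N_n\le N_n\log^2n$ eventually, almost surely. By Theorem 2.2(i), the points $\theta_m$, $m\in I_n$, then lie in at most $C\mathcal N_n$ cells. Each of these cells contains at most $Cn^{d\eta}$ observations, by Lemma 3.1(a). Summing over the blocks and letting $\eta\downarrow0$ gives $D_n\le n^{\kappa+o(1)}$.

If $\kappa>0$, the bound in Proposition 3.2(ii) is summable over the same blocks, so $\mathcal P_n\ge n^{\kappa(1-3\varepsilon)+o(1)}$ eventually. By (3.5), the times that realize $\mathcal P_n$ give distinct values of $\theta_m$, because $\ell_n^{1/d}=o(\ell_n^2)$. Since $D_n$ is nondecreasing, $D_n\ge n^{\kappa-o(1)}$. This lower bound is trivial when $\kappa=0$.

Now suppose that $(N_n)$ is bounded, and fix $0<\varepsilon<1/d$. By **H4**, $\|\mu_m\|=O(h_m^q)=O(m^{-1/d})$. By Lemma 3.1(d), $\mathbf P(\Xi_n>n^{-1/d}(\log n)^{\varepsilon/2})=O((\log n)^{-2})$. Together with (3.5), this shows that almost surely

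$$\|\theta_m\|\le m^{-1/d}(\log m)^\varepsilon\qquad\text{for large }m. \tag{3.8}$$

With finitely many exceptions, an observation $X_i$ that equals some $\theta_m$ with $m\ge i$ therefore satisfies $\|X_i\|\le i^{-1/d}(\log i)^\varepsilon$. The expected number of $i\le n$ with this property is $O((\log n)^{1+d\varepsilon})$. Markov's inequality along $n=\lceil\exp(2^k)\rceil$ and monotonicity give $D_n=O((\log n)^{1+(d+1)\varepsilon})$ a.s.

In the other direction, the Borel–Cantelli lemma gives $\|X_i\|^d\ge1/(i\log^2i)$ for large $i$. Hence $\|\theta_m\|^d\ge1/(m\log^2m)$ for large $m$. Comparing with (3.8), we see that $\theta_{m'}\ne\theta_m$ whenever $m$ is large and $m'\ge m\log^3m$. Thus $D_n\ge c\log n/\log\log n$ eventually. As $\varepsilon$ is arbitrary, $D_n=(\log n)^{1+o(1)}$.

For $h_n=cn^{-\gamma}$, either $\kappa>0$ or $(N_n)$ is bounded. In both cases $\log D_n\sim\ell_n$, and Theorem 2.1 gives the last assertion. ■

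**Proof of Corollary 2.1** If $\gamma>\gamma_d$, then $(\log n/n)^{1/d}=o(\sigma_n)$, and Theorem 2.2(i) applies. If $\gamma=\gamma_d$ and $q\gamma\ge1/d$, then $d\ge3$, $\sigma_n\asymp n^{-1/d}$ and $(N_n)$ is bounded. It suffices to use Theorem 2.1 and $(\log\log n)^{1/d}=o(\sqrt{\log\log n})$.

If $\gamma<\gamma_d$, then $\sigma_n\le n^{-1/d-c}$ for some $c>0$, and the first claim of (ii) follows from Theorem 2.1. If also $q\gamma\ge1/d$, then $(N_n)$ is bounded, and Lemma 3.1(d) with **H4** gives $\hat\theta_n-\theta=O(n^{-1/d})$ a.s. Theorem 2.1 again applies. ■

### 3.3 Proof of Lemma 3.1

We begin with deterministic facts. If $-2a\mathrm I\le\mathrm Hg\le-(a/2)\mathrm I$ on $V$ and $\nabla g(y)=0$ at a point $y\in V$, then

$$(a/2)\|x-y\|\le\|\nabla g(x)\|\le2a\|x-y\|,\qquad x\in V. \tag{3.9}$$

A uniformly continuous density is bounded and vanishes at infinity. Hence **H1** implies

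$$\sup_{\|x\|\ge r}f(x)<f(0)\qquad\text{for all }r>0, \tag{3.10}$$

and $g_t\to f$ uniformly as $t\to0$.

Choose a smooth cutoff $\chi$, equal to one on $B(0,2\rho)$, such that $\chi f$ is $C^2$ with compact support. By **H2**, the contribution of $(1-\chi)f$ to $g_t$ and to its first two derivatives on $V$ is $O(t^p)$ for every $p$. It follows that $\mathrm Hg_t\to\mathrm Hf$ uniformly on $V$ and that $\nabla g_t(0)=O(t)$. By (3.9) and (3.10), $\mu(t)$ is unique for small $t$ and $\mu(t)=O(t)$. Choose $C_0$ so that $\|\mu_m\|\le C_0h/2$ on $I_n$.

Put $K^\circ(u)=-dK(u)-u\cdot\nabla K(u)$. Then $t\,\partial_tK_t=K_t^\circ$, where $K_t^\circ=t^{-d}K^\circ(\cdot/t)$. The same cutoff argument, applied to $K^\circ$, gives

$$\sup_V\|t\,\partial_t\mathrm Hg_t\|\le C. \tag{3.11}$$

We shall use Rosenthal's inequality [15]: for independent centered variables $Y_i$ and $p\ge2$,

$$\mathbf E\Big|\sum Y_i\Big|^p\le C_p\Big\{\Big(\sum\mathbf EY_i^2\Big)^{p/2}+\sum\mathbf E|Y_i|^p\Big\}.$$

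**Lemma 3.2** *Let $G$ be $C^1$, with $G$ and $\nabla G$ decreasing faster than every power, and put*

$$S_k(x,t)=\sum_{i\le k}\Big\{G\Big(\frac{x-X_i}t\Big)-\mathbf EG\Big(\frac{x-X_i}t\Big)\Big\}.$$

*For every $p\geq2$, uniformly in $x_0\in\mathbb R^d$ and $j\ge h^{-d}$,*

$$\Big\|\max_{k\le j}\ \sup_{x\in x_0+W}\ \sup_{h/2\le t\le h}|S_k(x,t)|\Big\|_p\le C_p\sqrt{jh^d}.$$

**Proof of Lemma 3.2** We may take $p>d+1$. Write $x=x_0+hv$ and $t=hw$, so that $(v,w)$ ranges over a fixed convex body of $\mathbb R^{d+1}$. Since $f$ is bounded, each summand and its first derivatives in $(v,w)$ have second and $p$-th absolute moments $O(h^d)$. Rosenthal's inequality bounds the $L^p$ norms of $S_j$ and of these derivatives by $C\sqrt{jh^d}$ at each point.

Integrating over $(v,w)$ and using the Sobolev embedding of $W^{1,p}$ into the continuous functions gives the same bound for $\sup|S_j|$. Doob's inequality for the submartingale $\sup|S_k|$ finishes the proof. ■

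**Proof of Lemma 3.1** We have $n\lambda(Q)=n^{d\eta}$ and $F(Q)\le C\lambda(Q)$. Rosenthal's inequality gives, for $m\le2n$,

$$\mathbf E|\nu_m(Q)-mF(Q)|^p\le C_p\,nF(Q)\,(n\lambda(Q))^{p/2}.$$

Apply Markov's inequality and sum over $m$ and all cells. The probability that (a) fails is at most $C_pn^{2-p\eta/4}$.

Let $\psi(u)=(1+\|u\|)^{-d-1}$, and let $y_Q$ be the center of $Q$. The function $y\mapsto K_{h_m}(x-y)$ is bounded on $Q$ by $Ch^{-d}\psi((x-y_Q)/h)$, and its oscillation on $Q$ is at most $s/h$ times a bound of the same form. Also $\sum_Q\lambda(Q)h^{-d}\psi((x-y_Q)/h)\le C$. Replacing this function by its value at $y_Q$ in each cell, we deduce from (a) that

$$\sup_{\mathbb R^d}|f_m-g_{h_m}|\le C\big(s/h+n^{-\eta/4}\big)=o(1),\qquad m\in I_n. \tag{3.12}$$

Cover $V$ by $O(h^{-d})$ translates of $W$ and apply Lemma 3.2 to the second derivatives of $K$. By Markov's inequality and (3.2), w.o.p.

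$$\max_{m\in I_n}\sup_V\|\mathrm Hf_m-\mathrm Hg_{h_m}\|\le n^\eta(nh^{d+4})^{-1/2}=o(1). \tag{3.13}$$

Set

$$\xi_m=\nabla f_m-\nabla g_{h_m},\qquad\Xi_n=\frac2a\max_{m\in I_n}\sup_W\|\xi_m\| .$$

Lemma 3.2 gives $\|\Xi_n\|_p\le C_p\sigma_n$. Hence w.o.p. $\Xi_n\le n^\eta\sigma_n=o(h)$. Let $\Omega_n$ be the event on which this bound, (a) and (3.13) hold.

On $\Omega_n$, the Hessian bounds in (b) follow from (3.13). By (3.10) and (3.12), $\hat\theta_m$ is interior to $V$. Then (3.9) gives

$$\|\hat\theta_m-\mu_m\|\le\frac2a\|\nabla f_m(\mu_m)\|=\frac2a\|\xi_m(\mu_m)\|\le\Xi_n .$$

This proves (d) and the rest of (b).

By (a), the cell of $\hat\theta_m$ contains one of $X_1,\dots,X_m$. The nearest of these observations to $\hat\theta_m$, say $X$, therefore satisfies $\|X\|=o(1)$. Since $f_m(\theta_m)\ge f_m(X)=f(0)-o(1)$, (3.10) and (3.12) give $\|\theta_m\|=o(1)$. Taylor's formula and (3.13) now yield

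$$f_m(\hat\theta_m)-f_m(x)=(a/2+o(1))\|x-\hat\theta_m\|^2$$

at both $x=X$ and $x=\theta_m$. Comparing the two values proves (c). ■

### 3.4 Proof of Proposition 3.1

On $\Omega_n\cap\Omega_n^*$, (3.9) gives

$$\|\hat\theta_m-\hat\theta_m^*\|\le\frac2a\sup_V\|\nabla f_m-\nabla f_m^*\| .$$

For fixed $x$ and $m\in I_n$, the vectors

$$\nabla K\Big(\frac{x-X_i}{h_m}\Big)-\nabla K\Big(\frac{x-X_i^*}{h_m}\Big)$$

are independent and centered. Since $\|X_i-X_i^*\|\le\sqrt d\,s$, their norms are at most $C(s/h)\psi((x-X_i)/h)$. Rosenthal's inequality and (3.2) give

$$\|\nabla f_m(x)-\nabla f_m^*(x)\|_p\le C_p\,\frac sh\,\sigma_n\le C_p\,n^{-1/d-4\eta}.$$

Both gradients are Lipschitz with constant $Ch^{-d-2}\le Cn$. Apply Markov's inequality for all $m\in I_n$ and all points of a net of $V$ of mesh $n^{-3}$. W.o.p., all the suprema above are at most $n^{-1/d-3\eta}+Cn^{-2}=o(n^{-1/d})$. ■

### 3.5 Proof of Proposition 3.2

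Two lemmas describe the increments of the path. The first compares them with the increments of the bias, and the second shows that the path seldom returns close to an earlier position.

**Lemma 3.3** *Let $m\in I_n$ and $h^{-d}\le j\le n$. There is a variable $R_{m,j}\ge0$ with $\|R_{m,j}\|_p\le C_p\sigma_n\sqrt{j/n}$ for every $p$ such that, on $\Omega_n$, for all $m'\in I_n$ with $m\le m'\le m+j$,*

$$c\|\mu_{m'}-\mu_m\|-R_{m,j}\le\|\hat\theta_{m'}-\hat\theta_m\|\le C\|\mu_{m'}-\mu_m\|+R_{m,j}.$$

**Proof of Lemma 3.3** By (3.9), on $\Omega_n$,

$$\|\hat\theta_{m'}-\hat\theta_m\|\asymp\|\nabla f_{m'}(\hat\theta_m)\|,\qquad\|\mu_{m'}-\mu_m\|\asymp\|\nabla g_{h_{m'}}(\mu_m)\| .$$

Put $\phi=\nabla g_{h_{m'}}-\nabla g_{h_m}$. Since $\nabla f_m(\hat\theta_m)=\nabla g_{h_m}(\mu_m)=0$,

$$\nabla f_{m'}(\hat\theta_m)-\nabla g_{h_{m'}}(\mu_m)=\big[\phi(\hat\theta_m)-\phi(\mu_m)\big]+(\xi_{m'}-\xi_m)(\hat\theta_m).$$

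By (3.1) and (3.11), $\phi$ is Lipschitz on $V$ with constant $Cj/n$. The bracket therefore has norm at most $C\,\Xi_n\,j/n$.

For the last term, let $Y_i(x,t)=\nabla K_t(x-X_i)-\nabla g_t(x)$. Then

$$\xi_{m'}-\xi_m=\frac1{m'}\sum_{m<i\le m'}Y_i(\cdot,h_{m'})+\frac1{m'}\int_{h_m}^{h_{m'}}\sum_{i\le m}\partial_tY_i(\cdot,t)\,dt-\frac{m'-m}{m'}\,\xi_m .$$

Take the supremum over $W$ and over $m'$. By Lemma 3.2, the first term has $L^p$ norm at most

$$C_p\,\frac{\sqrt{jh^d}}{nh^{d+1}}=C_p\,\sigma_n\sqrt{j/n}.$$

The function $t\,\partial_tY_i$ is $Y_i$ with $K^\circ$ in place of $K$. Lemma 3.2 and (3.1) thus bound the $L^p$ norms of the other two terms by $C_p\sigma_nj/n$. As $j/n\le\sqrt{j/n}$, a constant multiple of the sum of these suprema and of $\Xi_nj/n$ serves as $R_{m,j}$. ■

**Lemma 3.4** *For $m<m'$ in $I_n$, $j=m'-m$ and $r>0$,*

$$\mathbf P\big(\Omega_n,\ \|\hat\theta_{m'}-\hat\theta_m\|\le r\big)\le C\Big(\frac r{\sigma_n\sqrt{j/n}}\Big)^d+e^{-cjh^d}.$$

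**Proof of Lemma 3.4** On this event, $\hat\theta_m\in W$ and $\|\nabla f_{m'}(\hat\theta_m)\|\le2ar$. Condition on $X_1,\dots,X_m$, and suppose that $x=\hat\theta_m\in W$. The sum

$$\Sigma=\sum_{m<i\le m'}\nabla K\Big(\frac{x-X_i}{h_{m'}}\Big)$$

must then fall in a prescribed ball of radius $Cnh^{d+1}r$.

The kernel has a positive maximum and vanishes at infinity. For every small vector $v$, the function $K(u)-v\cdot u$ therefore has an interior maximum on a fixed large ball. So the range of $\nabla K$ contains a neighborhood of zero, and by Sard's theorem $\mathrm HK$ is invertible at some point. Near that point, $\nabla K$ is a diffeomorphism and $(x-X_i)/h_{m'}$ has density at least $ch^d$. It follows that the law of each summand of $\Sigma$ dominates $c_1h^d$ times the uniform law on a fixed cube, for some $c_1>0$.

We may thus represent $\Sigma$ as the sum of $\zeta$ independent uniform vectors on this cube and a remainder. Here $\zeta$ is binomial with parameters $j$ and $c_1h^d$, and the remainder is independent of the uniform vectors given $\zeta$. A sum of $k$ such vectors has density at most $Ck^{-d/2}$. Also $\mathbf P(\zeta<c_1jh^d/2)\le e^{-cjh^d}$. The required probability is therefore at most

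$$C(nh^{d+1}r)^d(jh^d)^{-d/2}+e^{-cjh^d},$$

which is the stated bound. ■

**Proof of Proposition 3.2** We first show that

$$nh^d/N_n\ge n^c\qquad\text{for some }c>0. \tag{3.14}$$

This is clear when $N_n=1$. For $d=1$, we have $nh/L_n=(nh^5)^{1/2}$. For $d\ge2$, we have $nh^d/L_n^2=(n^{1-1/d}h^{d+1})^2$, and $(d+1)/(d+4)\le1-1/d$. Finally, $nh^d/\beta_n=(nh^d)^{1-1/d}h^{1-q}$ for finite $q>1$. Each of these quantities grows like a positive power of $n$, which proves (3.14). In particular, $N_n\le n$.

Put $M=\lceil N_n\rceil$ and $j=\lfloor n/M\rfloor$, so that $jh^d\ge n^c/4$. Under **H4**, (3.1) gives

$$n^{1/d}\|\mu_{m'}-\mu_m\|\asymp\beta_n|m'-m|/n,\qquad m,m'\in I_n. \tag{3.15}$$

*Part (i).* A set within distance $Zn^{-1/d}$ of a point can be covered by $C(1+Z)^d$ balls of radius $n^{-1/d}$ centered in the set.

If $d\ge2$, split $I_n$ into at most $CM$ intervals of length at most $j$. By Lemma 3.3 and (3.15), on $\Omega_n$ each corresponding piece of the path stays within $Zn^{-1/d}$ of its initial point, where

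$$\|Z\|_d\le C\big(\beta_n/M+L_n/\sqrt M\big)\le C .$$

If $d=1$, apply Lemma 3.3 once to the whole block. This gives $\mathbf EZ\le C(\beta_n+L_n)$. In both cases $\mathbf E\mathcal N_n\mathbf 1_{\Omega_n}\le CN_n$. Outside $\Omega_n$, the bound $\mathcal N_n\le n+1$ suffices.

*Part (ii).* Put $w=\ell_n^2$. Form a graph on the $M$ times $n+j,\dots,n+Mj$ by joining $m$ and $m'$ when $\|\hat\theta_m-\hat\theta_{m'}\|\le wn^{-1/d}$. Let $p_k$ be the largest probability that $\Omega_n$ holds and that two given times at lag $kj$ are joined. Set $u_k=L_n\sqrt{k/M}$. Lemma 3.4 gives

$$p_k\le C\min(1,w/u_k)^d. \tag{3.16}$$

The exponential term has been absorbed, since $w/u_k\ge1/n$ and $jh^d\ge n^c/4$.

We claim that

$$\sum_{1\le k<M}p_k\le C_\varepsilon e^{\varepsilon\ell_n}. \tag{3.17}$$

If $N_n=1$, the sum is empty. If $N_n=L_n^{d\wedge2}$, use (3.16) with the exponent $d\wedge2$. The sum is at most $Cw$ for $d=1$, and at most $Cw^2(1+\log M)$ for $d\ge2$. Neither case uses **H4**.

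It remains to treat $N_n=\beta_n$. Here $\beta_nk/M\ge k/2$, so Lemma 3.3, (3.15) and Markov's inequality give

$$p_k\le C_p\Big(\frac{w+u_k}k\Big)^p\qquad\text{for every }p\geq2 .$$

By (3.16), we also have $p_k\le Cw/(w+u_k)$. The geometric mean of these two bounds, with weights $1/(p+1)$ and $p/(p+1)$, is

$$p_k\le C_p\,(w/k)^{p/(p+1)}.$$

The sum is thus at most $C_pwM^{1/(p+1)}$. Since $\log M\le\ell_n+1$ and $\ell_n\to\infty$, taking $p$ large proves (3.17) in this case too.

By (3.17) and Markov's inequality, the graph has at most $Me^{2\varepsilon\ell_n}$ edges, except on an event of probability $O(e^{-\varepsilon\ell_n})$. This exceptional event may include the complement of $\Omega_n$, because $\ell_n\le2\log n$.

Turán's theorem states that a graph with $M$ vertices and $E$ edges has at least $M^2/(M+2E)$ pairwise nonadjacent vertices. Outside the exceptional event, and for large $n$, we obtain

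$$\mathcal P_n\ge\frac M{1+2e^{2\varepsilon\ell_n}}\ge N_ne^{-3\varepsilon\ell_n}.\qquad\blacksquare$$
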